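\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\vecY}{\mathbf{Y}}
\newcommand{\vecv}{\mathbf{v}}
\newcommand{\vecw}{\mathbf{w}}
\newcommand{\veca}{\mathbf{a}}
\newcommand{\matL}{\mathbf{L}}
\newcommand{\bfSigma}{\boldsymbol{\Sigma}}
\newcommand{\bfPsi}{\boldsymbol{\Psi}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Cov}{\operatorname{Cov}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On Total Variation Universality of Many Quadratic Forms and Projected Sample Covariances, with Applications to Portfolios and Convolutional Layers}
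\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare in total variation the joint laws of $m$ quadratic forms evaluated at two different sequences of $N$ standardized i.i.d.\ variables. Suppose that the variables have stretched exponential tails and a density component near their mean, and that the leverage of the forms is below a negative power of $\log N$. For forms without diagonal the distance is $O(\sqrt{m\iota})$, where $\iota$ is the largest influence of one variable on a normalized linear combination of the forms. Diagonals lead to a Gaussian kurtosis correction and one further explicit error term. The forms need no symmetry, sparsity or locality, and they may be far from jointly normal. We apply this to $n$ observations of a $d$-dimensional short-memory linear process with such innovations and a well-conditioned spectral density. If $\min(m,d)$ is smaller than $n$ by a polylogarithmic factor, then the joint law of any $m$ projected sample covariances depends on the innovation law only through its kurtosis, up to an error $O(\sqrt{m/n})$. This order is optimal, and the deterministic projection vectors are unrestricted.
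\end{abstract}

\section{Introduction}

To check whether high-dimensional data agree with an assumed covariance structure, one usually reduces the sample covariance matrix to a list of numbers of interest and then applies a decision rule to that list. The list is often long and the rule is often complicated. Here are two examples.

{\em Risk monitoring:} A bank follows the sample variances and covariances of many overlapping portfolios. It may report the largest deviation from the model, run a multiple testing procedure, or select portfolios by their estimated risks and then test the selected ones.

{\em Image inspection:} A convolutional layer turns an image into many feature maps. Their sample covariances may be passed to a trained classifier whose decision regions have no useful description.

In both cases one would like to calibrate the rule by simulating a Gaussian model. This is justified for all rules at once precisely when the joint law of the list is close in total variation to its law under that model. We ask how long the list may be.

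Let $\vecY_1,\dots,\vecY_n$ be observations of a centered $d$-dimensional linear process with covariance matrix $\bfSigma$. Put $\widehat\bfSigma_n=n^{-1}\sum_{t}\vecY_t\vecY_t'$ and consider the projected sample covariances
\begin{equation}\label{D}
\calD_n=(\calD_{nj})_{j\le m},\qquad \calD_{nj}=\sqrt n\,\vecv_j'(\widehat\bfSigma_n-\bfSigma)\vecw_j .
\end{equation}
Steland \cite{Steland} proposed the test statistic $\max_j|\calD_{nj}|$, following work on maxima of sample autocovariances \cite{Jirak,XiaoWu}. He approximates $\calD_n$ by a Gaussian vector, for $\ell_1$-bounded weights satisfying a decay condition and $m$ below $n^{1/6}$, and states a Gumbel limit. Such a limit also needs a condition on the correlations of the $\calD_{nj}$: in the sensor model of \cite{Steland}, for example, all standardized sample variances coincide. This is a further reason to look for a comparison that does not presuppose a limit law.

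Earlier results restrict either the events or the dimension. Over rectangles, normal approximation permits exponentially many coordinates; see \cite{Koike} for homogeneous sums and \cite{CCKK} for sharp bounds for sums of independent vectors. These results do not cover general decision rules. The invariance principle for polynomials with small influences \cite{Rotar,MOO} has multivariate versions \cite{NPR} and, for a fixed number of polynomials, versions in total variation \cite{NourdinPoly,BallyCaramellino,KosovZhukova}. In growing dimension the closest result is that of Bubeck and Ganguly \cite{BubeckGanguly}, which builds on the Gaussian case \cite{BDER,JiangLi}. For i.i.d.\ log-concave entries, the off-diagonal part of $\widehat\bfSigma_n$ is asymptotically normal in total variation if $d^3\log^2n=o(n)$, whereas the distance tends to one if $d^3/n\to\infty$. Hence a comparison that passes through a normal limit cannot treat all families of $m\gg n^{2/3}$ projections.

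We compare the two laws directly. Our main result, Theorem~\ref{main}, is an invariance principle for any linear space of quadratic forms with small leverage. For forms without diagonal, its error is the square root of the dimension times the maximal influence. For linear processes with short memory and a well-conditioned spectral density, it gives the optimal error $\sqrt{m/n}$ after a kurtosis correction, provided that $\min(m,d)$ is smaller than $n$ by a polylogarithmic factor. If the innovations have the first four moments of the normal law, the error is $\sqrt{\min(m,d)/n}$, so the whole matrix $\widehat\bfSigma_n$ is covered. For comparison, the four moment theorem of \cite{TaoVu} concerns local eigenvalue statistics for independent entries and $d\asymp n$. We ask more of the innovations than \cite{Steland} does, namely a density component and either light tails or many moments. Some smoothness is unavoidable, since discrete innovations give distance one.

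Section~\ref{Sec:Method} contains the model and the assumptions, and Section~\ref{Sec:Asymptotics} the theorems. Applications are discussed in Section~\ref{Sec:Applications}. The proofs are in Section~\ref{Sec:Proofs}.

\section{Projected Sample Covariances as Systems of Quadratic Forms}
\label{Sec:Method}

We write $|\cdot|$ for the Euclidean (Frobenius) norm of vectors, matrices and tensors, and $\|\cdot\|$ for the operator norm. The unit vectors are $e_i$, and $\dtv(X,Y)=\sup_B|P(X\in B)-P(Y\in B)|$. Fix $c_0\in(0,1)$. The following conditions concern a real random variable $\xi$.

\medskip\noindent
\textbf{Assumption (I):} $E\xi=0$, $E\xi^2=1$, $E\xi^{14}\le1/c_0$, and $P(\xi\in B)\ge c_0\operatorname{Leb}(B)$ for all Borel sets $B\subset[-c_0,c_0]$.

\medskip\noindent
\textbf{Assumption (T):} $E\exp(|\xi|^{c_0})\le1/c_0$.

\medskip
Atoms and skewness are allowed. The standard normal law satisfies both assumptions for small $c_0$.

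Let $\calA$ be a linear space of symmetric $N\times N$ matrices, of dimension $m\ge1$, with a Frobenius-orthonormal basis $A_1,\dots,A_m$. Put
\[
S(x)=(x'A_lx-\tr A_l)_{l\le m},\qquad x\in\R^N.
\]
Every list of centered quadratic forms with matrices in $\calA$ is a linear image of $S(x)$. Let $\veca_l\in\R^N$ be the diagonal of $A_l$ and let $\matL=\sum_lA_l^2$. We use four quantities, none of which depends on the basis:
\[
\iota=\max_{i}\sup_{A\in\calA,\,|A|=1}|Ae_i|^2,\qquad
\lambda=\|\matL\|,\qquad
\delta=\sum_l|\veca_l|^2,\qquad
\vartheta=\sum_l\veca_l'\matL\veca_l .
\]
We call $\iota$ the {\em influence} and $\lambda$ the {\em leverage} of $\calA$. Both $\delta$ and $\vartheta$ vanish for forms without diagonal. In general,
\begin{equation}\label{trivial}
1/N\le\iota\le\lambda,\qquad m/N\le\lambda,\qquad\delta\le m,\qquad\vartheta\le\delta\lambda .
\end{equation}
Write $A_{ij}\in\R^m$ for the vector of the $(i,j)$ entries of $A_1,\dots,A_m$. If $x$ has standardized i.i.d.\ coordinates, then
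\begin{equation}\label{cov}
\Cov S(x)=2I+(Ex_1^4-3)\Delta,\qquad\Delta=\sum_iA_{ii}A_{ii}' .
\end{equation}

The time series model is
\[
\vecY_t=\sum_{k\ge0}\Psi_k\epsilon_{t-k},\qquad\Psi_k\in\R^{d\times r},
\]
where all coordinates of all the $\epsilon_t\in\R^r$ are i.i.d. The dimensions, the coefficients and the deterministic weights $\vecv_j,\vecw_j$ may depend on $n$.

\medskip\noindent
\textbf{Assumption (L):} $\sum_k(1+k)\|\Psi_k\|\le1/c_0$, and $\Psi(\omega)=\sum_k\Psi_ke^{\mathrm ik\omega}$ satisfies $\Psi(\omega)\Psi(\omega)^*\succeq c_0I_d$ for all $\omega$.

\medskip
Since the weights will be unrestricted, the results extend to every linear image of such a process. In particular, the covariance matrix of the observed series may have large spikes.

Write $(\vecY_1,\dots,\vecY_n)=\bfPsi_0\epsilon^{(0)}+\bfPsi_1\epsilon^{(1)}$. Here $\epsilon^{(0)}$ collects the $N=r(n+n^{10})$ innovations with times in $(-n^{10},n]$, and $\epsilon^{(1)}$ collects the earlier ones. Apart from the contribution of $\epsilon^{(1)}$, the coordinates of $\calD_n$ are centered quadratic forms with matrices in
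\begin{equation}\label{AH}
\calA=\bigl\{n^{-1/2}\bfPsi_0'(I_n\otimes H)\bfPsi_0:\ H\in\operatorname{span}(\vecv_j\vecw_j'+\vecw_j\vecv_j',\ j\le m)\bigr\}.
\end{equation}
Put $m_*=\min(m,d)$.

\begin{lemma}\label{param}
Under Assumption (L) and for large $n$, the space (\ref{AH}) has dimension $m'\le\min(m,m_*^2)$ and satisfies
\[
\iota\le C/n,\qquad\lambda\le Cm_*/n,\qquad\delta\le Cm_*,\qquad\vartheta\le Cm/n,
\]
where $C$ depends only on $c_0$.
\end{lemma}

\section{Total Variation Asymptotics}
\label{Sec:Asymptotics}

The usual replacement argument stops at third derivatives and bounds them in absolute value, which costs powers of $m$. We keep expanding, up to an order of about $\log N$. Each term pairs a derivative of the test function with a tensor attached to a graph. Integration by parts bounds the term through Euclidean norms of the tensor and its derivatives, with no factor depending on $m$. These norms decrease geometrically in the number of edges, and the smallest graphs determine the rate.

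Several ingredients have known origins. Splitting off a smooth component of the noise and integrating by parts is the method of \cite{NourdinPoly,BallyCaramellino}. Cumulant expansions go back to \cite{Barbour,KKP}. Their iteration, and interpolation along mixtures, are used in random matrix theory \cite{SchnelliXu,KnowlesYin}. Bounding a graph sum by a product of operators is an idea of \cite{MingoSpeicher}. The new steps are the dimension-free smoothing bound of logarithmic order (Lemma~\ref{smooth}) and the estimates for graphs with vector-valued edges (Lemma~\ref{graph}).

\begin{theorem}\label{main}
There are constants $C_0,C\ge1$, depending only on $c_0$, with the following property. Let $N\ge3$, and let each of $x,y\in\R^N$ have i.i.d.\ coordinates satisfying (I), with $\kappa=Ex_1^4-Ey_1^4\ge0$. Suppose that
\begin{equation}\label{lev}
\lambda\le M^{-C_0}\qquad\text{for some }M\ge\log N,
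\end{equation}
and put $\varepsilon_M=N\,E[x_1^4;|x_1|>M]+N\,E[y_1^4;|y_1|>M]$.
\begin{itemize}
\item[(a)] If $Z\sim\mathcal N(0,\kappa\Delta)$ is independent of $y$, then
\[
\dtv\bigl(S(x),S(y)+Z\bigr)\le C\bigl(\sqrt{m\iota+\vartheta}+\varepsilon_M\bigr).
\]
\item[(b)] If $Ex_1^3=Ey_1^3=0$ and $\kappa=0$, then
\[
\dtv\bigl(S(x),S(y)\bigr)\le C\bigl(\sqrt{m\iota^2+\delta\iota}+\varepsilon_M\bigr).
\]
\end{itemize}
If both laws also satisfy (T), then the bounds hold without $\varepsilon_M$ whenever $\lambda\le(\log N)^{-C}$.
\end{theorem}

By (\ref{cov}), the vector $Z$ just equalizes the covariance matrices. It vanishes if the kurtoses agree or the forms have no diagonal. In the latter case, under (I), (T) and the leverage condition, part (a) reads
\[
\dtv(S(x),S(y))\le C\sqrt{m\iota}.
\]

We turn to (\ref{D}). Let $\calD_n^*$ be the same statistic for the process with the same coefficients and other innovations $\eta_t$, for instance Gaussian ones. We write $\epsilon$ and $\eta$ for single coordinates of the innovations.

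\begin{theorem}\label{proj}
Assume (L), let $\epsilon$ and $\eta$ satisfy (I) and (T), and let $E\epsilon^4\ge E\eta^4$. There is a constant $C$, depending only on $c_0$, such that the following holds for all weights $\vecv_j,\vecw_j\in\R^d$, provided that $n\ge3$ and
\begin{equation}\label{range}
\min(m,d)\le n/\log^C(nr).
\end{equation}
\begin{itemize}
\item[(a)] If $Z_n\sim\mathcal N(0,\Cov\calD_n-\Cov\calD_n^*)$ is independent of $\calD_n^*$, then
\[
\dtv(\calD_n,\calD_n^*+Z_n)\le C\sqrt{m/n}.
\]
Here $Z_n=0$ if $E\epsilon^4=E\eta^4$.
\item[(b)] If $E\epsilon^3=E\eta^3=0$ and $E\epsilon^4=E\eta^4$, then
\[
\dtv(\calD_n,\calD_n^*)\le C\sqrt{\min(m,d)/n}.
\]
\end{itemize}
If $r\le n^a$ and $\min(m,d)\le n^{1-b}$ for fixed $a,b>0$, then (T) may be replaced by finite moments of an order $p=p(a,b,c_0)$. The constants then also depend on $a$, $b$ and these moments.
\end{theorem}

Neither rate can be improved, even for white noise.

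\begin{theorem}\label{sharp}
Let $\vecY_t=\epsilon_t$, let $\epsilon$ satisfy (I), and let $\eta$ be standard normal. Consider either of the following cases:
\begin{itemize}
\item[(a)] $E\epsilon^3\ne0$, $d=2m$, $\vecv_j=e_{2j-1}$ and $\vecw_j=e_{2j}$;
\item[(b)] $E\epsilon^3=0$, $E\epsilon^4=3$, $E\epsilon^6\ne15$, $d=m$ and $\vecv_j=\vecw_j=e_j$.
\end{itemize}
Then $\Cov\calD_n=\Cov\calD_n^*$, and $\dtv(\calD_n,\calD_n^*)\ge c\min(1,\sqrt{m/n})$ for all $m$ and all $n\ge n_0$. The constants $c>0$ and $n_0$ depend on the law of $\epsilon$.
\end{theorem}

\begin{remark}
We do not know whether the logarithmic factor in (\ref{range}) can be removed, and the moment conditions have not been optimized. Assumption (L) forces $r\ge d$. Many series driven by one innovation sequence, as in \cite{Steland}, are treated in Section~\ref{Sec:CNN}, for filters of finite support and circular boundary conditions.
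\end{remark}

\section{Applications}
\label{Sec:Applications}

\subsection{Calibration of Simultaneous Tests}

Suppose that the assumptions of Theorem~\ref{proj} hold with Gaussian $\eta$, and that $m=o(n)$. Then every test based on $\calD_n$ has the same rejection probability as under $\calD_n^*+Z_n$, up to $O(\sqrt{m/n})$. The latter vector can be simulated from the hypothesized coefficients and the kurtosis. This covers the maximum test of \cite{Steland}, whether or not it has a Gumbel limit. It equally covers sums of squares, higher criticism, and the entire rejection set of a multiple testing procedure.

\subsection{Portfolios in Factor Models}

Let the returns be $\vecY_t=\Lambda\epsilon_t$, where $\epsilon_t\in\R^r$ lists the standardized factors and idiosyncratic shocks. Assume that these are i.i.d.\ and satisfy (I) and (T). For every loading matrix $\Lambda$, the process is a linear image of one satisfying (L), by the singular value decomposition. Thus, in the range (\ref{range}), Theorem~\ref{proj}(a) applies to the estimated risks of any $m$ fixed portfolios, with or without short sales.

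Under the moment conditions of part (b) and for $d\le n/\log^C(nr)$, we may take all entries of $\widehat\bfSigma_n$. The law of the plug-in long-only minimum-variance portfolio, including its set of active positions, then changes by at most $C\sqrt{d/n}$ when $\epsilon$ is replaced by $\eta$.

\subsection{Convolutional Layers and Filter Banks}
\label{Sec:CNN}

Let $X=\phi*\epsilon$ be an image on the torus $\Z_{n_1}\times\Z_{n_2}$, with $n=n_1n_2\ge3$ pixels and i.i.d.\ innovations. Suppose that the transfer function satisfies $c_0\le|\hat\phi|\le1/c_0$. A layer with circular padding computes the feature maps $Y^{(\nu)}=f_\nu*X$, $\nu\le d$, where all filters are supported in a set $W$. Let $q$ be the cardinality of $W-W$, and let $\widehat\bfSigma_n$ be the average of $\vecY_t\vecY_t'$ over the pixels. For $n_2=1$ this is a filter bank driven by a single innovation sequence.

\begin{corollary}
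Let $\epsilon$ and $\eta$ be as in Theorem~\ref{proj}, and let $q\le n/\log^Cn$. Then, with $\calD_n^*$ and $Z_n$ defined as there, $\dtv(\calD_n,\calD_n^*+Z_n)\le C\sqrt{q/n}$ for all $d$, all $m$ and all weights.
\end{corollary}

\begin{proof}
Let $\calA$ consist of the convolution matrices with symbol $|\hat\phi|^2P$, where $P$ is a real even trigonometric polynomial with frequencies in $W-W$. This space has dimension at most $q$ and contains the matrices of all $\calD_{nj}$. All columns of a convolution matrix have the same norm and its diagonal is constant, so $\iota=1/n$ and $\delta\le1$. The matrices are simultaneously diagonalizable, so $\lambda=\sup_{|A|=1}\|A\|^2$. By Cauchy--Schwarz and Parseval, this is at most $Cq/n$. Apply Theorem~\ref{main}(a) and (\ref{trivial}).
\end{proof}

\section{Proofs}
\label{Sec:Proofs}

Constants $c,C$ depend only on $c_0$ and may change from line to line. The exponent $C_0$ is chosen last.

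\begin{proof}[Proof of Lemma~\ref{param}]
By (L), the covariance matrix of $(\vecY_1,\dots,\vecY_n)$ lies between $cI$ and $CI$, and $\|\bfPsi_1\|\le\sum_{k\ge n^{10}}\|\Psi_k\|\le Cn^{-10}$. Hence $cI\preceq\bfPsi_0\bfPsi_0'\preceq CI$ for large $n$. The matrix $A$ belonging to $H$ in (\ref{AH}) therefore satisfies $|A|\asymp|H|$ and $\|A\|\le Cn^{-1/2}|H|$. This gives the bounds on $m'$ and $\iota$.

Let $H_l$ correspond to $A_l$ and put $\matL_H=\sum_lH_l^2$. Since $|\sum_l\theta_lH_l|\le C|\theta|$, we have $\sum_l\langle H_l,U\rangle^2\le C|U|^2$ for every matrix $U$. Thus $\tr\matL_H\le Cm'$ and
\[
u'\matL_Hu=\sum_{b\le d}\sum_l\langle H_l,e_bu'\rangle^2\le Cd|u|^2 .
\]
The bound on $\lambda$ now follows from
\begin{equation}\label{LH}
\matL\preceq Cn^{-1}\bfPsi_0'(I_n\otimes\matL_H)\bfPsi_0 .
\end{equation}

Let $a(s)$ be the $r\times m'$ matrix whose $l$th column is the part of $\veca_l$ at time $s$. This column is $n^{-1/2}\sum_{t=1}^n\diag(\Psi_{t-s}'H_l\Psi_{t-s})$, where $\Psi_k=0$ for $k<0$. Put $w_s=\sum_{t=1}^n\|\Psi_{t-s}\|^2$, so that $w_s\le C$ and $\sum_sw_s\le Cn$. Then $\|a(s)\|\le Cn^{-1/2}w_s$. Moreover, the columns $\psi_b$ of $\Psi_k$ satisfy
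\[
\sum_{b,l}\langle H_l,\psi_b\psi_b'\rangle^2\le C\sum_b|\psi_b|^4\le Cd\|\Psi_k\|^4 .
\]
Together these bounds give $|a(s)|^2\le Cm_*w_s^2/n$, and hence $\delta\le Cm_*$. Finally, by (\ref{LH}),
\[
\vartheta\le\frac Cn\sum_{t=1}^n\Bigl|\matL_H^{1/2}\sum_s\Psi_{t-s}a(s)\Bigr|^2\le\frac Cn\tr\matL_H\le\frac{Cm}n.\qedhere
\]
\end{proof}

\paragraph{Preparations for Theorem~\ref{main}.}
By (\ref{trivial}), errors of order $1/N$ are harmless, and we may assume that $N$ is large. Also $m,M\le N$. Put
\[
J=\lceil\log N\rceil,\qquad K=4J .
\]
Call a quantity {\em negligible} if it is $O(e^{-c\log^4N})$, and an event {\em rare} if its probability is negligible. A negligible quantity stays negligible after multiplication by $e^{C\log^3N}$.

We first truncate. Remove from the law of $x_1$ its part outside $[-M,M]$. Add on $[-c_0,c_0]$ the polynomial density of degree at most four whose moments of orders $0,\dots,4$ equal those of the removed part. This polynomial is bounded by $C\,E[x_1^4;|x_1|>M]\le CM^{-10}$. So we obtain a probability law $\mu$ on $[-M,M]$ which has the same first four moments and satisfies (I) with $c_0/2$. Construct $\nu$ from $y_1$ in the same way. The total variation cost for the two vectors is at most $C\varepsilon_M$. Under (T), taking $M$ to be a large power of $\log N$ gives $\varepsilon_M\le C/N$. It therefore remains to prove (a) and (b) for $\mu$ and $\nu$.

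In the next two lemmas, the coordinates of $x$ are independent with law $\mu_\tau=(1-\tau)\mu+\tau\nu$, for some $\tau\in[0,1]$. We also allow one coordinate to be {\em frozen}, that is, replaced by a constant in $[-M,M]$.

If $g_i$ is standard normal, then $c_0\tanh g_i$ has a bounded density on $[-c_0,c_0]$. Hence we can write $x_i=h_i(g_i)$, where $g$ is a standard normal vector and the $h_i$ are independent random functions, independent of $g$. With a fixed positive probability $h_i=c_0\tanh$, and otherwise $h_i$ is a centered random constant. At a frozen coordinate, $h_i$ is the given constant. Put $D=\diag(d_i)$ with $d_i=h_i'(g_i)$. Since $\tanh$ is odd, the unfrozen $x_i$ are independent and centered conditionally on $D$.

Let $B_i$ be the $N\times m$ matrix with columns $A_le_i$, and put $B(x)=\sum_ix_iB_i$. Then
\begin{equation}\label{Bi}
B_i'B_i=\sum_jA_{ij}A_{ij}'\preceq\iota I,\qquad\sum_iB_i'B_i=I,\qquad\sum_iB_iB_i'=\matL .
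\end{equation}
For a deterministic $N\times m$ matrix $R$, define
\[
\Phi=S(x)+R'x,\qquad G=2B(x)+R,\qquad\Gamma=G'D^2G .
\]
We write $\partial$ for the gradient in $g$, so that $\partial(F\circ\Phi)=DG\,\nabla F(\Phi)$.

\begin{lemma}\label{nondeg}
There is $c_1\in(0,1)$ such that, if $\|R\|\le c_1$, then $\|G\|\le5$ and $\Gamma\succeq c_1^2I$ outside a rare event.
\end{lemma}

\begin{proof}
We use the matrix bounded differences inequality \cite[Corollary~7.5]{Tropp}. Let the symmetric $p\times p$ matrix $H$ be a function of independent variables. Suppose that the square of its increment under any change of the $i$th variable is $\preceq V_i$, with $V_i$ deterministic. Then
\[
P(\|H-EH\|\ge t)\le2p\exp\Bigl(-t^2\big/\bigl(8\|\textstyle\sum_iV_i\|\bigr)\Bigr).
\]
By symmetric dilation, for fixed matrices $E_i$ with at most $N^2$ rows and columns,
\begin{equation}\label{series}
\Bigl\|\sum x_iE_i\Bigr\|^2\le M^C\max\Bigl(\Bigl\|\sum E_i'E_i\Bigr\|,\Bigl\|\sum E_iE_i'\Bigr\|\Bigr)
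\end{equation}
outside a rare event. Here the sum runs over any set of unfrozen coordinates, and the statement also holds conditionally on $D$. A frozen coordinate changes $B(x)$ by at most $M\sqrt\iota=o(1)$ in norm, so we may set it to zero.

Write $B(x)'D^2B(x)=W+O$, where
\[
W=\sum_{i,j}x_i^2d_j^2A_{ij}A_{ij}',\qquad O=\sum_{i\ne j}x_ix_jB_i'D^2B_j .
\]
For unfrozen $i,j$ we have $Ex_i^2d_j^2\ge c$, so (\ref{Bi}) gives $EW\succeq cI$. A change of $(x_i,d_i)$ changes $W$ by a matrix between $\pm2M^2B_i'B_i$, whose square is $\preceq4M^4\iota B_i'B_i$. Thus $\|W-EW\|\le M^C\sqrt\iota$ outside a rare event.

The matrix $O/4$ is the average over all subsets $I\subset\{1,\dots,N\}$ of
\[
\sum_{j\notin I}x_jU'B_j,\qquad\text{where }U=D^2\sum_{i\in I}x_iB_i .
\]
Fix $I$ and condition on $D$. By (\ref{Bi}) and (\ref{series}), $\|U\|\le M^C$ outside a rare event, and then $\|\sum_jU'B_jB_j'U\|\le M^C\lambda$. For the other variance, write $A_\theta=\sum_l\theta_lA_l$. We have
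\[
\sum_j|U'B_j\theta|^2=|A_\theta U|^2=\Bigl|\sum_{i\in I}x_iE_i\theta\Bigr|^2,\qquad E_i\theta=(A_\theta D^2A_le_i)_{l\le m}.
\]
Now $\sum_i|E_i\theta|^2=\tr(A_\theta D^2\matL D^2A_\theta)\le\lambda|\theta|^2$. For $u=(u_l)_{l\le m}$ with $u_l\in\R^N$,
\[
\sum_i|E_i'u|^2=\sum_{p}\Bigl|\sum_lA_lD^2A_pu_l\Bigr|^2\le\lambda\sum_{p,l}|A_pu_l|^2\le\lambda^2|u|^2 .
\]
So (\ref{series}) gives $\|\sum_jB_j'UU'B_j\|\le M^C\lambda$ outside a rare event. One more use of (\ref{series}), conditionally on $(x_i)_{i\in I}$ as well, bounds the term belonging to $I$ by $M^C\sqrt\lambda$ outside a rare event.

All these terms are bounded by $N^C$ deterministically. Markov's inequality, applied to the proportion of exceptional sets $I$, therefore gives $\|O\|\le M^C\sqrt\lambda$ outside a rare event. By (\ref{lev}), $B(x)'D^2B(x)\succeq cI$ outside a rare event. The same argument with the identity matrix in place of $D$ gives $\|B(x)\|\le2$. Choosing $c_1$ small completes the proof.
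\end{proof}

For a random tensor $T$ put $\|T\|_2=(E|T|^2)^{1/2}$.

\begin{lemma}\label{smooth}
Let $\|R\|\le c_1$.
\begin{itemize}
\item[(i)] For $w\in\R^m$, $\dtv(\Phi+w,\Phi)\le C|w|$ up to a negligible term.
\item[(ii)] Let $0\le F\le1$ be smooth, with $|\nabla^jF|\le N^{4j}$ for $j\le K$. Let $1\le k\le K$, and let $T$ be a polynomial in $x$ with values in $(\R^m)^{\otimes k}$, of degree at most $K$ and with coefficients of norm at most $N^{2K}$. Then, up to a negligible term,
\[
|E\langle\nabla^kF(\Phi),T\rangle|\le(Ck)^k\max_{0\le j\le k}\|\partial^jT\|_2 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given the functions $h_i$, both $G$ and $\Gamma$ are $N^C$-Lipschitz in $g$. Convolve the indicator of $\{\|G\|\le6,\ \Gamma\succeq c_1^2I/2\}$ with a product kernel of width $N^{-C}$. This yields a cutoff $0\le\chi\le1$ with $|\partial^j\chi|\le N^{Cj}$ for $j\le K$. It vanishes unless $\|G\|\le7$ and $\Gamma\succeq c_1^2I/4$. It equals one near every point at which the conclusion of Lemma~\ref{nondeg} holds, and we call those points good. Put $Q=\chi DG\Gamma^{-1}$.

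For a matrix-valued function $X$ of $g$, define
\[
[X]_j=\sup_{|w|=1}\Bigl(\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}X\,w|^2\Bigr)^{1/2}.
\]
The Leibniz rule gives $[XY]_j\le\sum_p\binom jp[X]_p[Y]_{j-p}$. The matrices $D$ and $G$ have no mixed derivatives, and $|h_i^{(j)}|\le C^jj!$ for $j\ge1$. By (\ref{Bi}), each of $[D]_j$, $[G]_j$ and $[G']_j$ is thus at most $C^{j+1}j!$ at good points. A bound of this form passes to products. It also passes to $\Gamma^{-1}$, by differentiating $\Gamma\Gamma^{-1}=I$ and induction on $j$. Hence, for some $C_1\ge1$,
\begin{equation}\label{Q}
[Q]_j\le C_1^{j+1}j!\qquad\text{at good points.}
\end{equation}

Let $\partial^*u=\sum_i(g_iu_i-\partial_iu_i)$ be the Gaussian divergence, and let $Q$ act on the first index of a tensor. Since $Q'DG=\chi I$, Gaussian integration by parts gives
\begin{equation}\label{ibp}
E\,\chi\langle\nabla^kF(\Phi),T\rangle=E\langle\nabla^{k-1}F(\Phi),\partial^*(QT)\rangle .
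\end{equation}
Put $T_0=T$ and $T_{p+1}=\partial^*(QT_p)$. For $p+j\le k$, the $L^4$ norm of $\partial^jT_p$ is at most $e^{C\log^3N}$. By Lemma~\ref{nondeg}, points that are not good therefore contribute negligibly to all the estimates below. In particular, $k$ applications of (\ref{ibp}) give $|E\langle\nabla^kF(\Phi),T\rangle|\le\|T_k\|_2$ up to a negligible term.

Let $\Theta=2C_1k$ and $\langle\!\langle u\rangle\!\rangle_p=\max_{j\le p}\Theta^{-j}\|\partial^ju\|_2$. The Leibniz rule and (\ref{Q}) give
\[
\langle\!\langle QT_p\rangle\!\rangle_{k-p}\le2C_1\langle\!\langle T_p\rangle\!\rangle_{k-p}
\]
up to a negligible term. The standard relations $\|\partial^*u\|_2\le\|u\|_2+\|\partial u\|_2$ and $\partial_i\partial^*u=u_i+\partial^*\partial_iu$ imply
\[
\|\partial^j\partial^*u\|_2\le\|\partial^{j+1}u\|_2+\|\partial^ju\|_2+j\|\partial^{j-1}u\|_2 .
\]
Hence $\langle\!\langle\partial^*u\rangle\!\rangle_p\le3\Theta\langle\!\langle u\rangle\!\rangle_{p+1}$ for $p<k$. Altogether, $\|T_k\|_2\le(6C_1\Theta)^k\langle\!\langle T\rangle\!\rangle_k$ up to a negligible term. This proves (ii).

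For (i), take $k=1$ and $T=w$ in (\ref{ibp}). For every smooth compactly supported $F$ with $0\le F\le1$, the derivative of $t\mapsto E\chi F(\Phi+tw)$ is bounded by $C|w|$. Since $E(1-\chi)$ is negligible, (i) follows.
\end{proof}

Now let $\calG$ be a connected multigraph with $k\ge2$ edges. Loops are allowed and add two to the degree. Some vertices are declared {\em free}, and all others have degree at least two. Given weights $|\omega_v(\cdot)|\le1$, define
\[
T_\calG=\sum_{(i_v)}\ \prod_v\omega_v(i_v)\ \bigotimes_{v\text{ free}}e_{i_v}\otimes\bigotimes_{\text{edges }uv}A_{i_ui_v},
\]
where each $i_v$ runs through $\{1,\dots,N\}$ and coincidences are allowed.

\begin{lemma}\label{graph}
Let $\lambda\le1$.
\begin{itemize}
\item[(i)] We have $|T_\calG|^2\le m\lambda^{(k-3)/2}$.
\item[(ii)] If no vertex is free, some degree is at least three, and $k\ge3$, then $|T_\calG|^2\le(m\iota+\vartheta)\lambda^{(k-7)_+/2}$.
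\item[(iii)] If no vertex is free, some degree is at least five, and no degree equals three, then $|T_\calG|^2\le(m\iota^2+\delta\iota)\lambda^{(k-7)_+/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
For a vector $u$ and a matrix $U$, the definitions of $\lambda$ and $\iota$ and Bessel's inequality give
\begin{equation}\label{three}
\sum_j\Bigl|\sum_iu_iA_{ij}\Bigr|^2\le\lambda|u|^2,\quad
\max_i\Bigl|\sum_ju_jA_{ij}\Bigr|^2\le\iota|u|^2,\quad
\Bigl|\sum_{i,j}U_{ij}A_{ij}\Bigr|^2\le|U|^2 .
\end{equation}
In particular, $\sum_j|A_{ij}|^2\le\lambda$ and $|A_{ij}|^2\le\iota$.

List the edges so that each one after the first meets an earlier one, and build $T_\calG$ one edge at a time. A vertex that has been reached is {\em open} if it is free or still meets an unlisted edge. We keep the index of an open vertex as a tensor index and sum it out when the vertex closes. Its weight is inserted when it is reached, which cannot increase the norm.

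After the first edge, the squared norm is at most $m$, and at most $\delta$ if that edge is a loop. Apply (\ref{three}) with all other tensor indices fixed. Each later edge then multiplies the squared norm by at most
\begin{itemize}
\item $\lambda$, if it reaches a new vertex, which is then necessarily open;
\item $\iota$, if it reaches no new vertex and one of its endpoints stays open;
\item $1$, otherwise.
\end{itemize}
Every edge of the third kind closes a vertex, and the number of vertices exceeds the number of edges of the first kind by at most two. Hence at least $(k-3)/2$ edges are of the first two kinds. Since $\iota\le\lambda$, this proves (i). For (ii) and (iii), it suffices to begin the list so that the first edge and at most two edges of these kinds produce the stated prefactor.

(ii) Suppose that $\calG$ has no loop. It contains a cycle, possibly of length two. As $\calG$ is connected and is not itself a cycle, this cycle has a vertex of degree at least three. Start there and go round the cycle. The last edge is of the second kind, which gives $m\iota$.

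If $\calG$ has a single vertex, two of its at least three loops give $\delta\iota\le m\iota$. In the remaining case, begin with a loop at a vertex $v$, followed by an edge from $v$ to another vertex. The squared norm after these two edges is at most $\vartheta$ if $v$ closes. If $v$ stays open, it is at most $\sum_{i,j}|A_{ii}|^2|A_{ij}|^2\le m\iota$.

(iii) By the degree conditions, the cycle rank of $\calG$ is at least three. We claim that $\calG$ has a $2$-edge-connected component of cycle rank at least two. This is clear if there is no bridge. Otherwise take a component that meets exactly one bridge. If its rank were zero or one, then $\calG$ would have a vertex of degree one or three. This proves the claim.

The first two ears of that component form a connected bridgeless subgraph $\calH$ of rank two. Since $\calH\ne\calG$, some vertex $w$ of $\calH$ meets an edge outside $\calH$. Let $e$ be an edge of $\calH$ at $w$. Then $\calH-e$ is connected and has exactly one cycle. List this cycle first. As in (ii), it gives $m\iota$, or $\delta$ if it is a loop. Then list the rest of $\calH-e$, and then $e$. Since $w$ stays open, $e$ gives a further factor $\iota$.
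\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
{\em Step 1: Interpolation.} Fix a Borel set, and let $F_0$ be the convolution of its indicator with $\mathcal N(0,N^{-6}I)$. By Lemma~\ref{smooth}(i), replacing the indicator by $F_0$ changes each of the two probabilities by $O(N^{-2})$. Put $F_\tau=EF_0(\cdot+\sqrt\tau Z)$. Then $|\nabla^jF_\tau|\le\sqrt{j!}\,N^{3j}\le N^{4j}$ for $j\le K$.

Let $x$ have i.i.d.\ coordinates with law $\mu_\tau$, and put $\varphi(\tau)=EF_\tau(S(x))$. We have to bound $|\varphi(1)-\varphi(0)|$. Writing $F=F_\tau$ and $S=S(x)$, we get
\begin{equation}\label{deriv}
\varphi'(\tau)=\sum_i\int E[F(S)\mid x_i=u]\,(\nu-\mu)(du)+\frac\kappa2E\langle\nabla^2F(S),\Delta\rangle .
\end{equation}
Conditioning on $x_i=u$ always means freezing that coordinate.

{\em Step 2: Expansion in one variable.} Let $\pi$ be either $\nu-\mu$ or $u\,\mu_\tau(du)$, and define $\gamma_j$ by
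\[
\frac{\int e^{zu}\pi(du)}{\int e^{zu}\mu_\tau(du)}=\sum_{j\ge0}\gamma_jz^j .
\]
Cauchy's estimate on $|z|=1/(2M)$ gives $|\gamma_j|\le C(2M)^{j+1}$. For polynomials $f$ we have $\int f\,d\pi=\sum_j\gamma_j\int f^{(j)}d\mu_\tau$. Subtracting a Taylor polynomial, we obtain for smooth $f$
\begin{equation}\label{expand}
\Bigl|\int f\,d\pi-\sum_{j<3J}\gamma_j\int f^{(j)}d\mu_\tau\Bigr|\le C(2M)^{3J+1}\sup_{|u|\le M}|f^{(3J)}(u)| .
\end{equation}
For $\pi=\nu-\mu$ we have $\gamma_0=\gamma_1=\gamma_2=0$ and $\gamma_4=-\kappa/24$. In case (b), also $\gamma_3=\gamma_4=0$. For $\pi=u\,\mu_\tau(du)$, the number $j!\gamma_j$ is the cumulant of $\mu_\tau$ of order $j+1$. Thus $\gamma_0=0$, and in case (b) also $\gamma_2=0$.

{\em Step 3: Diagrams.} A diagram is a connected multigraph whose vertices are either {\em inner} vertices or {\em leaves}, the leaves having degree one. If it has $k$ edges, its value is $E\langle\nabla^kF(S),T\rangle$, where
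\[
T=\sum_{(i_v)}\ \prod_{\text{leaves }v}x_{i_v}\bigotimes_{\text{edges }uv}A_{i_ui_v}.
\]
Since $\partial S/\partial x_i=2\sum_jA_{ij}x_j$, differentiation with respect to $x_{i_v}$ at an inner vertex $v$ has two possible effects. Acting on $\nabla^kF(S)$, it attaches a new leaf to $v$, with a factor two. Acting on the variable of a leaf, it identifies that leaf with $v$. Either way, the degree of $v$ increases by one.

Apply (\ref{expand}) with $\pi=\nu-\mu$ to the sum in (\ref{deriv}). This gives a remainder and a combination of diagrams with one inner vertex, the root. Whenever a diagram has a leaf and fewer than $J$ edges, choose its oldest leaf $v$. For each value of $i_v$, apply (\ref{expand}) with $\pi=u\,\mu_\tau(du)$ to the factor $x_{i_v}$ of this leaf. Here $f$ is the conditional expectation of the remaining factors, summed over all other indices. This turns $v$ into an inner vertex. Remainders are not expanded further. The procedure stops, since each step adds an inner vertex.

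The root always has degree at least three, and every other inner vertex has degree at least two. In case (b), the root has degree at least five and no degree equals three. The final terms are of three types:
\begin{itemize}
\item[(1)] diagrams without leaves and with $k<J$ edges;
\item[(2)] diagrams with $J\le k\le K$ edges;
\item[(3)] remainders.
\end{itemize}
Up to its coefficient, a remainder is bounded by $N$ times a supremum, over $i$ and $|u|\le M$, of a sum of absolute values of diagrams. In these diagrams one inner vertex is restricted to the index $i$, and $x_i$ is frozen at $u$. They also have $J\le k\le K$ edges. Indeed, if $p$ of the $3J$ derivatives create leaves, then at most $J+p$ of them remove leaves, so $p\ge J$.

A term with $k$ edges results from at most $2k$ differentiations, each with at most $k+1$ possible effects. Taking into account their division into steps, there are at most $(Ck)^{2k}$ such terms. Each has a coefficient of size at most $M^{Ck}$. For $k\le7$, the coefficients are polynomials in moments of order at most $14$, so they are bounded by a constant. All negligible errors from Lemma~\ref{smooth} remain negligible after summation.

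{\em Step 4: Terms of types (2) and (3).} We claim that their tensors satisfy
\begin{equation}\label{open}
\|\partial^jT\|_2^2\le M^{Ck}m\lambda^{(k-3)/2},\qquad j\le k .
\end{equation}
There are at most $k^j$ ways of distributing the $j$ derivatives among the leaves. A leaf that receives $b\ge1$ derivatives becomes a free vertex with weight $h_i^{(b)}(g_i)$. Since its index is not summed out, we can bound this weight by $C^bb!$ before taking expectations.

Now expand the squared norm, using two copies of the diagram, and apply the moment--cumulant formula to the remaining leaves of both copies. There are at most $(2k)^{2k}$ partitions of these leaves. By independence, a block of size $b$ forces its indices to be equal, and it contributes a weight of size at most $(CbM)^b$. Merge the leaves of each block within each copy. There are three cases.
\begin{itemize}
\item A block that meets both copies gives a free vertex in each.
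\item A block of size at least two inside one copy gives a vertex of degree at least two.
\item A block of size one contributes zero unless its index is the frozen one. We treat it as a free vertex and restrict the tensor to that index, which cannot increase its norm.
\end{itemize}
Each partition thus gives, up to a factor $M^{Ck}$, the inner product of two tensors to which Lemma~\ref{graph}(i) applies. Cauchy--Schwarz proves (\ref{open}).

By Lemma~\ref{smooth}(ii) and (\ref{lev}), with $C_0$ large, these terms contribute at most
\[
N\sum_{k=J}^KM^{Ck}\sqrt m\,\lambda^{(k-3)/4}\le N^2\sum_{k\ge J}M^{-k}\le C/N,
\]
up to a negligible term.

{\em Step 5: Terms of type (1).} Here $T=T_\calG$ is deterministic, and the value is at most $(Ck)^k|T_\calG|$ in modulus, up to a negligible term. The only diagram with $k\le2$ is the root with two loops. It arises from the fourth derivative in the first expansion, where $\langle\nabla^2F,A_{ii}\otimes A_{ii}\rangle$ has coefficient $3\cdot2^2=12$. Its contribution is therefore
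\[
12\gamma_4\,E\langle\nabla^2F(S),\Delta\rangle=-\frac\kappa2E\langle\nabla^2F(S),\Delta\rangle,
\]
which cancels the last term of (\ref{deriv}).

All other diagrams of this type satisfy Lemma~\ref{graph}(ii), and in case (b) they satisfy Lemma~\ref{graph}(iii). Put $\rho^2=m\iota+\vartheta$ in case (a) and $\rho^2=m\iota^2+\delta\iota$ in case (b). Their total contribution is at most
\[
C\rho+\rho\sum_{k\ge8}M^{Ck}\lambda^{(k-7)/4}\le C\rho+\rho\sum_{k\ge8}\bigl(M^C\lambda^{1/32}\bigr)^k\le C\rho .
\]
Since $\rho\ge1/N$, we have shown that $|\varphi'(\tau)|\le C\rho$, uniformly in $\tau$ and in the Borel set. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{proj}]
We may assume that $n$ is large and $m'\ge1$. Since $\log N\asymp\log(nr)$, Lemma~\ref{param} and (\ref{range}) give (\ref{lev}) with $\varepsilon_M\le C/N$. In the version with $p$ moments, take $M=\max(N^{2/(p-4)},\log N)$. Again $\varepsilon_M\le C/N$, and (\ref{lev}) holds if $p$ is large enough. Theorem~\ref{main} and Lemma~\ref{param} now give the asserted bounds for $S=S(\epsilon^{(0)})$. For (b), note that
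\[
m'\iota^2+\delta\iota\le C(m_*^2/n^2+m_*/n)\le Cm_*/n .
\]

It remains to restore the remote past. The vector $\calD_n$ is a linear image of $S^\infty=(\sqrt n\tr H_l(\widehat\bfSigma_n-\bfSigma))_{l\le m'}$. Given $\epsilon^{(1)}$, this vector has the form $S+R'\epsilon^{(0)}+\text{const}$. As $\|\bfPsi_1\|\le Cn^{-10}$ and $m'\le n^2$,
\[
E|R|^2+E|S^\infty-S|^2\le Cn^{-18}.
\]
Let $\zeta\sim\mathcal N(0,n^{-6}I_{m'})$ be independent of everything else. Truncate $\epsilon^{(0)}$ as before and apply Lemma~\ref{smooth}(i) conditionally on $\epsilon^{(1)}$. This shows that both $\dtv(S^\infty,S^\infty+\zeta)$ and $\dtv(S,S+\zeta)$ are $O(1/n)$. Moreover,
\[
\dtv(S^\infty+\zeta,S+\zeta)\le n^3E|S^\infty-S|=O(1/n).
\]
Hence $\dtv(S^\infty,S)=O(1/n)$, and the same holds for the innovations $\eta$.

By (\ref{cov}), the Gaussian correction for $S^\infty$ equals $Z$ plus an independent vector with mean square $O(n^{-18})$, which comes from the diagonal entries in the remote past. By Lemma~\ref{smooth}(i), this vector also costs $O(1/n)$. Linear maps do not increase total variation, so the theorem follows.
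\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
In both cases, the coordinates of $\calD_n$ are independent copies of $n^{-1/2}\sum_{t\le n}\xi_t$, where the $\xi_t$ are i.i.d.\ and centered. In (a), $E\xi^2=1$ and $E\xi^3=(E\epsilon^3)^2$. In (b), $E\xi^2=2$ and $E\xi^3=E\epsilon^6-7$. So the variances agree with those under $\eta$, and the third moments do not. Expanding the characteristic function gives
\[
E\sin\calD_{n1}=-\frac{e^{-E\xi^2/2}\,E\xi^3}{6\sqrt n}+O(1/n).
\]
Given the statistic, draw independent Bernoulli variables with parameters $(1+\sin\calD_{nj})/2$. Under the two innovation laws their sum is binomial, with parameters $p,p^*\in[1/4,3/4]$ that satisfy $|p-p^*|\ge c/\sqrt n$ for large $n$.

Let $k=\lceil mp\rceil$. The derivative of $P(\operatorname{Bin}(m,s)\ge k)$ in $s$ is $m\,P(\operatorname{Bin}(m-1,s)=k-1)$. By Stirling's formula, this is at least $c\sqrt m$ for $s\in[1/4,3/4]$ with $|s-p|\le m^{-1/2}$. The two binomial laws are therefore at distance at least $c\min(1,\sqrt{m/n})$. Randomization does not increase total variation, which completes the proof.
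\end{proof}

\end{document}
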